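# Optimal Sensor and Sample Complexity of Kernel Methods for Operators with Multiple Inputs and Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel encoder–decoder method observes functions through finitely many sensors and learns an operator from finitely many examples. We determine its optimal error in the multi-input, multi-output setting of Weihs, Liao, Sun and Schaeffer, where every component lies in a Hilbert space embedded in $W^{s,p}$ and errors are measured in $W^{t,q}$. Under the same assumptions on the spaces, suitably placed sensors give a strictly larger reconstruction exponent whenever $p<\min\{2,q\}$ or $p>\max\{2,q\}$. We also construct a single kernel whose error bound holds for all sensors and training inputs, has absolute constants, contains no data-consistency term, and does not require the target to lie in a reproducing kernel Hilbert space. Together, these results give an explicit trade-off between sensors and samples. Matching lower bounds hold for all linear sensors and all learning rules. Only at certain critical smoothness values, which do not occur for $t=0$, is there an arbitrarily small loss in the exponent.

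## 1 Introduction

The cost of building a surrogate for a parametric differential equation depends on how many solutions are computed and on how many sensors record each function. Weihs, Liao, Sun and Schaeffer [1] analyze kernel surrogates for maps
$$
G:X_1\times\cdots\times X_{J_X}\longrightarrow Y_1\times\cdots\times Y_{J_Y}.
$$
Their approximation is $\overline G=D_Y\circ\widehat G_\lambda\circ E_X$. The encoders $E_X,E_Y$ take point values, the decoders $D_X,D_Y$ are minimum-norm interpolants, and $\widehat G_\lambda$ is kernel ridge regression with a kernel $\Gamma$.

Suppose that $G$ has modulus of continuity $\omega$ on a ball of radius $R$ and that its outputs are bounded by $M_R$. For quasi-uniform sets of $m_{X,j}$ and $m_{Y,j}$ sensors, the main theorem of [1, Section 3.3] gives
$$
\begin{aligned}
\|G(x)-\overline G(x)\|_Y\le{}&\omega\Big(CR\max_j m_{X,j}^{-\beta_{X,j}}\Big)+CM_R\max_j m_{Y,j}^{-\beta_{Y,j}}\\
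&+C\|D_Y\|\big(h_{\rm tr}^{\tau-d_X/2}+\sqrt\lambda\big)\|G_{\rm enc}\|_{\mathcal H_\Gamma}
+\|D_Y\|\,\|\mathcal R_{\mathbf U,\lambda}\eta(E_Xx)\|_2 .
\end{aligned}\tag{1.1}
$$
Here $\beta=(s-t)/n-(1/p-1/q)_+$ for a component on an $n$-dimensional domain, $d_X$ is the total number of input sensors, and $h_{\rm tr}$ is the fill distance of the encoded training inputs. The third term requires
$$G_{\rm enc}=E_Y\circ G\circ D_X\in\mathcal H_\Gamma\hookrightarrow H^\tau,\qquad \tau>d_X/2.$$
The fourth is the data-consistency term, which is not estimated in general. The authors leave open a joint bound in the numbers of sensors and samples, and observe that the learning rate may deteriorate as tasks are added.

We obtain such a joint bound and show that it is optimal. The exponent $\beta$ is the right one for a whole Sobolev ball, but the setting of [1] concerns Hilbert balls inside Sobolev balls, and these can be recovered faster.

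### 1.1 Main Contributions

1. **Optimal reconstruction exponents.** Write $r=(s-t)/n$, $\bar p=\max\{p,2\}$ and $\bar q=\max\{q,2\}$. Theorem 3.6 shows that, with suitably placed sensors, (1.1) holds with $\beta$ replaced by
$$\alpha=\min\{r+1/\bar q-1/\bar p,\ r\bar p/2\}.$$
The estimator and its hypotheses are unchanged. The gain $\alpha-\beta$ can be as large as $1/2$.

2. **A dimension-free learning bound.** Theorem 3.2 gives a kernel, fixed before the sensors and data are chosen, for which
$$\text{Error}\ \lesssim\ \omega\big(\text{Input reconstruction error}+\text{Fill distance}+\sqrt\lambda\big)+\text{Output reconstruction error}.$$
No hypothesis on $G_{\rm enc}$ is needed, and $d_X$, $\|D_Y\|$ and the data-consistency term do not appear.

3. **The sample–sensor trade-off.** Theorem 3.6 bounds the error explicitly in terms of the number of training inputs and the numbers of sensors. Its constants do not grow with the number of tasks.

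4. **Matching lower bounds.** In the worst case over the admissible spaces, no choice of linear sensors, training inputs and learning rule improves this bound by more than a constant.

For $p=2$ one has $\alpha=\beta$, and the improvement then consists of items 2–4. The kernel in item 2 is discontinuous; we make no such claim for Matérn or Gaussian kernels. The critical smoothness values are treated in Remark 3.9.

### 1.2 Related Works

**Kernel-based operator learning.** The encoder–decoder method goes back to Batlle et al. [2], who remove the data-consistency term by an assumption on the training inputs. Kempf [3] derives a budget allocation rule from fill-distance estimates for the discretized operator. Shi, Yang and Zhou [4] prove resolution-independent mean-square bounds under regularity conditions relative to a limiting kernel. Alberti et al. [5] treat analytic targets with finitely many parameters. Logarithmic sample rates for Lipschitz operators are a known phenomenon [6, 7, 8], and [9] gives upper bounds for multi-input neural operators. Our question is the optimal uniform error, jointly in sensors and samples, under the assumptions that [1] places on the spaces and on $G$.

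**Sampling recovery.** The rate $m^{-\beta}$ is optimal for full Sobolev balls [10, 11]. The exponent $\alpha$ is known as that of the Weyl numbers of Sobolev embeddings, from work of Lubitz, König and Caetano; see [12]. Weyl numbers concern arbitrary linear measurements. For $t=0$, our sensor rate can also be deduced by combining them with general sampling theorems in $L^2$ [13, 14] and $L^\infty$ [15]. Our direct argument also covers derivative norms, including $r<1/p$, where the embedding need not be Hilbert–Schmidt even for $q=2$. It uses the barrier method of Batson, Spielman and Srivastava [16] and Maurey's change of density [17]. The entropy gain of $1/2$ for Hilbert spaces of Hölder functions is also known [18].

**Hierarchical kernels.** Our partitions are a version of Christ's dyadic cubes [19]. Positivity properties of inverse ultrametric matrices are due to Martínez, Michon and San Martín [20], and tree kernels are used for regression in [21]. The role of the fill distance in recovering Lipschitz functions is classical [22]. We show that ridge regression with one fixed kernel attains this accuracy for every design.

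**Organization of the paper.** Section 2 collects notation and quoted results. Section 3 states the assumptions and theorems, and Section 4 concludes. All proofs are in Appendix A.

## 2 Background

This section fixes notation and lists the published results used in the proofs.

### 2.1 General Notation

For $\xi\in\mathbb R^M$, let $\|\xi\|_p$ be the usual norm and let $|\xi|_p=M^{-1/p}\|\xi\|_p$. Then
$$|\xi|_q\le M^{(1/p-1/q)_+}|\xi|_p.\tag{2.1}$$
We write $\gamma_p$ for the $L^p$ norm of a standard normal variable. Fractional Sobolev spaces carry the Slobodeckij norm, and $|\cdot|_{W^{s,p}}$ is the top-order seminorm. The constants $C,c>0$ may change from line to line.

A tuple $\mathfrak p=(\Omega,n,s,p,t,q)$ is *admissible* if it satisfies the conditions of [1]:

- $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain and $p,q\in[1,\infty]$;
- $s\ge n$ if $p=1$, $s>n/p$ if $1<p<\infty$, and $s$ is a positive integer if $p=\infty$;
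- $t\in\mathbb N_0$ and $r:=(s-t)/n>(1/p-1/q)_+$.

### 2.2 Minimum-Norm Recovery

Let $H$ be a Hilbert space embedded in a normed space $X$, and let $E:H\to\mathbb R^m$ be bounded and linear. For $U\in\operatorname{ran}E$, let $DU$ be the element of least norm with $EDU=U$. Then $P=DE$ is the orthogonal projection onto $(\ker E)^\perp$. Hence
$$
\|Pu\|_H\le\|u\|_H,\qquad \|u-Pu\|_X\le\delta\|u\|_H,\qquad
\delta:=\sup\{\|v\|_X:\ Ev=0,\ \|v\|_H\le1\}.\tag{2.2}
$$
Adding measurements cannot increase $\delta$.

### 2.3 Sobolev and Gaussian Estimates

Let $\mathfrak p$ be admissible and let $g$ denote a standard Gaussian vector.

**F.1 (Extension and local approximation [23, 24]).** The space $W^{s,p}(\Omega)$ embeds in $C(\overline\Omega)$ and has a bounded extension operator into $W^{s,p}(\mathbb R^n)$. If $B$ is a ball of radius $\varrho$ and $v\in W^{s,p}(B)$, some polynomial $f$ of degree at most $\lceil s\rceil-1$ satisfies
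$$\|v-f\|_{L^\infty(B)}\le C\varrho^{s-n/p}|v|_{W^{s,p}(B)}.$$

**F.2 (Birman–Solomyak estimate [25, Section 3.3]).** For every $b>0$, the unit ball of $W^{s,p}(\Omega)$ can be partitioned into at most $e^b$ sets of $W^{t,q}$-diameter at most $Cb^{-r}$.

**F.3 (Dual Sudakov inequality [26]).** For every seminorm $\|\cdot\|$ on $\mathbb R^d$ and every $b>0$, the Euclidean unit ball can be partitioned into at most $e^b$ sets of diameter at most $Cb^{-1/2}\,\mathbb E\|g\|$. Here $C$ is absolute.

**F.4 (Chevet–Gordon inequalities [27]).** Let $T$ be a standard Gaussian $M\times k$ matrix, and let $\|\cdot\|\le a\|\cdot\|_2$ be a norm on $\mathbb R^M$. Then
$$\mathbb E\min_{\|y\|_2=1}\|Ty\|\ge\mathbb E\|g\|-a\sqrt k,\qquad
\mathbb E\max_{\|y\|_2=1}\|Ty\|\le\mathbb E\|g\|+a\sqrt k.$$

## 3 Main Results

We first estimate the error for arbitrary sensors and training inputs. We then optimize both, and finally specialize to multiple operator learning.

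### 3.1 Assumptions

A Hilbert space $H\subset W^{s,p}(\Omega)$ is *of type $\mathfrak p$* if $\|u\|_{W^{s,p}}\le\|u\|_H$ for all $u\in H$. Any continuous embedding has this form after rescaling the norm.

**S.1.** The spaces $\mathcal H_X=\prod_{j\le J_X}\mathcal H_{X,j}$ and $\mathcal H_Y=\prod_{j\le J_Y}\mathcal H_{Y,j}$ are products of nonzero Hilbert spaces of admissible types. The spaces $X$ and $Y$ are the products of the corresponding spaces $W^{t,q}(\Omega)$. Every product carries the $\ell^2$ norm of the component norms. We put $K=\{x:\|x\|_{\mathcal H_X}<R\}$.

**M.1.** The encoders $E_X,E_Y$ evaluate each component at a finite set of sensors. The decoders $D_X,D_Y$, the projections $P_X,P_Y$ and the numbers $\delta_X,\delta_Y$ are those of Section 2.2.

**O.1.** The map $G:K\to\mathcal H_Y$ satisfies
$$\|G(x)-G(x')\|_Y\le\omega(\|x-x'\|_X),\qquad \|G(x)\|_{\mathcal H_Y}\le M_R,$$
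where $\omega$ is nondecreasing and $\omega(0)=0$.

**L.1.** The training data are $U_i=E_Xx_i$ and $S_i=E_YG(x_i)$, with $x_1,\dots,x_N\in K$. For a kernel $\Gamma$ on $E_X(K)$ and $\lambda\ge0$, set
$$\overline G(x)=D_Y\,\Gamma(E_Xx,\mathbf U)\big(\Gamma(\mathbf U,\mathbf U)+\lambda\,\mathrm{Id}\big)^{-1}\mathbf S .$$
If $\lambda=0$, the kernel matrix is assumed invertible.

These are the assumptions of [1], without those on $\mathcal H_\Gamma$ and $G_{\rm enc}$.

The lower bounds concern a larger class of procedures. A *general method* consists of bounded linear encoders acting componentwise, training inputs $x_i\in K$, and an arbitrary map $\Psi$ with values in $Y$. Its *worst-case error* is
$$\sup_{G\text{ satisfying O.1}}\ \sup_{x\in K}\big\|G(x)-\Psi\big(E_Xx,E_YG(x_1),\dots,E_YG(x_N)\big)\big\|_Y .$$

### 3.2 Learning from Arbitrary Designs

By F.2, the set $K$ is totally bounded in $X$. The following lemma therefore applies to it.

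**Lemma 3.1 (A kernel with positive, localized weights).** *Let $(K,d)$ be a totally bounded metric space and let $\rho>\operatorname{diam}K$. There is a strictly positive definite scalar kernel $\Gamma_0$ on $K$ with the following property.*

*Let $\lambda\ge0$, and let $z_1,\dots,z_N\in K$ be points, distinct if $\lambda=0$. Let $\sigma>0$ satisfy $\sigma\ge\sqrt\lambda$ and $\sigma\ge\sup_{z\in K}\min_i d(z,z_i)$. Then, for every $z\in K$, the vector $w=(\Gamma_0(\mathbf z,\mathbf z)+\lambda\,\mathrm{Id})^{-1}\Gamma_0(\mathbf z,z)$ satisfies*
$$w_i\ge0,\qquad 0\le1-\sum_iw_i\le\frac{37\sigma^2}{\rho^2},\qquad\sum_iw_i\,d(z,z_i)\le174\,\sigma .$$

Fix any $\rho>\max\{1,\operatorname{diam}_XK\}$. We call
$$\Gamma(U,U')=\Gamma_0(D_XU,D_XU')\,\mathrm{Id}$$
the *hierarchical kernel*. It is well defined on $E_X(K)$ by (2.2). The kernel $\Gamma_0$ does not depend on the sensors, the data, $\lambda$ or $\omega$.

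**Theorem 3.2 (Dimension-free error bounds).** *Assume S.1, and put $h=\sup_{x\in K}\min_i\|x-x_i\|_X$.*

1. *Assume M.1, O.1 and L.1 with the hierarchical kernel, and put $\sigma=h+R\delta_X+\sqrt\lambda$. For every $x\in K$,*
$$\|G(x)-\overline G(x)\|_Y\le177\,\omega(\sigma)+M_R\,\delta_Y+\min\{1,37\sigma^2/\rho^2\}\,\|G(x)\|_Y .$$

2. *Let $\omega$ be concave, and let $\iota$ be the norm of the embedding $\mathcal H_Y\hookrightarrow Y$. Every general method, with its own values of $h,\delta_X,\delta_Y$, has worst-case error at least*
$$\max\Big\{M_R\,\delta_Y,\ \tfrac12\min\big\{\omega(\max\{h,R\delta_X\}),\ \iota M_R\big\}\Big\}.$$

The last term in part 1 can be made arbitrarily small by increasing $\rho$. The fill distance $h$ is related to the one in (1.1) by $h\le2R\delta_X+\|D_X\|_{\ell^2\to X}\,h_{\rm tr}$.

### 3.3 Optimal Rates for Multi-Input, Multi-Output Operators

It remains to find how small $\delta_X$, $\delta_Y$ and $h$ can be. To an admissible tuple we attach the exponents
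$$
\alpha=\min\Big\{r+\frac1{\bar q}-\frac1{\bar p},\ \frac{r\bar p}2\Big\},\qquad
\kappa=\min\Big\{r+\frac12-\frac1{\bar p},\ \frac{r\bar p}2\Big\}.
$$
The tuple is *critical* if $2<p<\infty$ and the two entries of one of these minima coincide. This forces $r\le1/p$, so it cannot happen when $t=0$.

| $(p,q)$ | $\beta$, from [1] | sensor exponent $\alpha$ | sample exponent $\kappa$ |
|---|---|---|---|
| $(1,2)$ | $r-\frac12$ | $r$ | $r$ |
| $(1,\infty)$ | $r-1$ | $r-\frac12$ | $r$ |
| $(2,2)$ | $r$ | $r$ | $r$ |
| $(\infty,2)$ | $r$ | $r+\frac12$ | $r+\frac12$ |
| $(p,2)$ with $p>2$, $r<1/p$ | $r$ | $rp/2$ | $rp/2$ |

*Table 1: Exponents for representative parameters.*

In the next three propositions, the constants depend only on $\mathfrak p$.

**Proposition 3.3 (Optimal sensors).** *Let $H$ be of noncritical type $\mathfrak p$. For every $m\ge1$ there is a set $A\subset\Omega$ of at most $m$ points such that*
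$$\|u\|_{W^{t,q}}\le Cm^{-\alpha}\|u\|_H\qquad\text{for all }u\in H\text{ with }u|_A=0 .$$

**Proposition 3.4 (Entropy).** *Let $H$ be of noncritical type $\mathfrak p$. For every $b>0$, its unit ball can be partitioned into at most $e^b$ sets of $W^{t,q}$-diameter at most $Cb^{-\kappa}$.*

**Proposition 3.5 (Extremal spaces).** *For every admissible $\mathfrak p$ and all integers $m,k\ge1$, there is a space $H$ of type $\mathfrak p$ such that:*

1. *every subspace of codimension at most $m$ contains some $u\ne0$ with $\|u\|_{W^{t,q}}\ge cm^{-\alpha}\|u\|_H$;*
2. *on some $k$-dimensional subspace, $\|u\|_{W^{t,q}}\ge ck^{-\kappa}\|u\|_H$;*
3. *$H$ contains the constants, and $\|1\|_H\le C$.*

Given sensor budgets $m_{X,j},m_{Y,j}\ge1$ and a sample budget $N\ge2$, define
$$
\varepsilon_X=\max_jm_{X,j}^{-\alpha_{X,j}},\qquad
\varepsilon_Y=\max_jm_{Y,j}^{-\alpha_{Y,j}},\qquad
\varepsilon_N=\min\{1,\varepsilon\},
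$$
where $\varepsilon>0$ is the solution of
$$\sum_{j=1}^{J_X}\varepsilon^{-1/\kappa_{X,j}}=\log N .$$

**Theorem 3.6 (Optimal guarantees for multi-input, multi-output learning).** *Fix noncritical types for all components, and fix the budgets.*

1. *For all spaces satisfying S.1, there are sensor sets within the budgets such that every $G$ satisfying O.1 obeys*
$$\sup_{x\in K}\|G(x)-D_YE_YG(D_XE_Xx)\|_Y\le\omega(CR\varepsilon_X)+CM_R\,\varepsilon_Y .$$
*The same holds for any larger sensor sets. In particular, under the learning hypotheses of [1], estimate (1.1) holds with every $\beta$ replaced by $\alpha$.*

2. *Let $\omega\not\equiv0$ be concave. With these sensors, there are at most $N$ training inputs such that the hierarchical kernel gives*
$$\sup_{x\in K}\|G(x)-\overline G(x)\|_Y\le C\big(\omega(\varepsilon_X)+\varepsilon_Y+\omega(\varepsilon_N)+\omega(\sqrt\lambda)\big)$$
*for every $\lambda\ge0$ and every $G$ satisfying O.1.*

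3. *Let $\omega\not\equiv0$ be concave. There are spaces of the given types for which every general method within the budgets has worst-case error at least*
$$c\big(\omega(\varepsilon_X)+\varepsilon_Y+\omega(\varepsilon_N)\big).$$

*The constants depend only on the set of types that occur and, in parts 2 and 3, on $R$, $M_R$ and $\omega(1)$. They do not otherwise depend on $J_X$, $J_Y$ or the Hilbert spaces.*

**Remark 3.7 (Balancing sensors and samples).** For a fixed collection of tasks, $\varepsilon_N\asymp(\log N)^{-\min_j\kappa_{X,j}}$. Kernel interpolation reaches the optimal error $\omega(\varepsilon_N)$ with
$$m_{X,j}\asymp\varepsilon_N^{-1/\alpha_{X,j}},\qquad m_{Y,j}\asymp\omega(\varepsilon_N)^{-1/\alpha_{Y,j}}.$$
For Hölder moduli, part 3 shows that these orders are also necessary. This answers the trade-off question of [1] for the class O.1. For $J_X$ inputs of the same type, $\varepsilon_N=\min\{1,(J_X/\log N)^\kappa\}$. Thus the number of sensors per task is independent of the number of tasks, while $\log N$ must grow linearly in $J_X$.

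**Remark 3.8 (Placement of the sensors).** Any $m$ sensors have fill distance $h_\Omega\ge cm^{-1/n}$. Adding the $m$ points of Proposition 3.3 therefore improves the bound $h_\Omega^{n\beta}$ of [1] to $h_\Omega^{n\alpha}$. The new points must depend on $H$. Indeed, for any $m$ points there is a nonzero $u$ vanishing on them with $\|u\|_{W^{t,q}}\ge cm^{-\beta}\|u\|_{W^{s,p}}$ [10, 11], and $H$ could be its span.

**Remark 3.9 (Critical types).** The lower bounds hold unchanged for critical types. The upper bounds then hold with any exponents smaller than $\alpha$ and $\kappa$: apply them with $s$ slightly decreased. We do not determine the exact order in this case.

### 3.4 Application to Multi-Task Operator Learning

The product-space formulation of [1] learns the map that sends a coefficient and an initial condition to a solution. This is the case $J_X=2$, $J_Y=1$.

For example, let all three functions be defined on planar domains, let errors be measured in $L^2$, and let $G$ be Lipschitz. Suppose the coefficient lies in a Hilbert space of Lipschitz functions, and the other two functions lie in $H^2$. The coefficient has $\beta=1/2$, so (1.1) asks for order $\varepsilon^{-2}$ sensors to reach accuracy $\varepsilon$. All three components have $\alpha=\kappa=1$. By Theorem 3.6, order $\varepsilon^{-1}$ sensors and $\log N\asymp\varepsilon^{-1}$ suffice, and both orders are optimal. Covering the full Lipschitz ball would instead require $\log N\asymp\varepsilon^{-2}$.

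## 4 Conclusion

We have determined the optimal error of encoder–decoder learning on products of Sobolev-embedded Hilbert spaces, jointly in sensors, samples and tasks. Point sensors, minimum-norm decoding and kernel interpolation attain it. The logarithmic dependence on $N$ is unavoidable under O.1, so faster learning requires more structure in $G$. Two questions remain: the exact order for critical types, and whether a standard radial kernel can attain the same uniform rate.

## Appendix A: Proofs

### A.1 Proofs for Arbitrary Designs

**Proof of Lemma 3.1.**

*Step 1: nested partitions.* Put $\rho_\ell=4^{-\ell}\rho$. Let $T_\ell\subset K$ be a maximal set with pairwise distances at least $\rho_\ell$. It is finite, and $T_0$ is a single point. Assign to each point of $T_{\ell+1}$ a nearest point of $T_\ell$ as its parent.

For $x\in K$, the sets $\{o\in T_\ell:d(x,o)\le\frac43\rho_\ell\}$ are finite and nonempty. The parent map sends each into the preceding one, because $\frac43\rho_{\ell+1}+\rho_\ell=\frac43\rho_\ell$. By König's lemma we can choose $o_\ell(x)$ in these sets so that $o_\ell(x)$ is the parent of $o_{\ell+1}(x)$.

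The cells $Q_\ell(x)=\{x':o_\ell(x')=o_\ell(x)\}$ form nested partitions of $K$, with $Q_0(x)=K$. They satisfy
$$\operatorname{diam}Q_\ell(x)\le\tfrac83\rho_\ell,\qquad\{x':d(x',o_\ell(x))<\rho_\ell/6\}\subset Q_\ell(x).\tag{A.1}$$
For the inclusion, note that $d(o_{\ell+1}(x'),o_\ell(x))<\rho_\ell/3+\rho_\ell/6=\rho_\ell/2$, so $o_\ell(x)$ is the parent of $o_{\ell+1}(x')$.

Define
$$\Gamma_0(x,x')=\sum_{\ell\ge0}v_\ell\,\mathbf 1[x'\in Q_\ell(x)],\qquad v_\ell=\rho_\ell^2-\rho_{\ell+1}^2 .$$
Each summand is positive semidefinite. Finitely many distinct points lie in distinct cells at all large levels. Hence $\Gamma_0$, and every tail of its series, is strictly positive definite.

*Step 2: positivity.* Call a cell occupied if it contains some $z_i$. For an occupied cell $Q$ of level $\ell$, let $\mathsf K_Q$ be the matrix indexed by $\{i:z_i\in Q\}$ with entries
$$\sum_{j>\ell}v_j\mathbf 1[z_{i'}\in Q_j(z_i)]+\lambda\delta_{ii'} .$$
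It is positive definite, with diagonal entries $\rho_{\ell+1}^2+\lambda$. Put $g_Q=\mathsf K_Q^{-1}\mathbf 1$ and $\chi_Q=\mathbf 1^\top g_Q$. The Cauchy–Schwarz inequality gives
$$1=(e_i^\top\mathbf 1)^2\le(\rho_{\ell+1}^2+\lambda)\,\chi_Q.\tag{A.2}$$

We claim that $g_Q$ has positive entries. At large levels all $z_i\in Q$ coincide, so $\mathbf 1$ is an eigenvector of $\mathsf K_Q$ and the claim holds. In general, $\mathsf K_Q$ is block diagonal, with one block $\mathsf K_{Q'}+v_{\ell+1}\mathbf 1\mathbf 1^\top$ for each occupied child $Q'$. The corresponding block of $g_Q$ is $g_{Q'}/(1+v_{\ell+1}\chi_{Q'})$. Downward induction on $\ell$ proves the claim.

*Step 3: a recursion for the prediction.* Fix $z\in K$ and $y\in\mathbb R^N$. Let $a=(\Gamma_0(\mathbf z,\mathbf z)+\lambda\,\mathrm{Id})^{-1}y$ and $a(Q)=\sum_{z_i\in Q}a_i$. Put
$$F_\ell=\sum_{j\le\ell}v_j\,a(Q_j(z)),\qquad F_{-1}=0,$$
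so that $F_\ell\to w^\top y$.

Suppose $Q=Q_\ell(z)$ is occupied. The rows of the linear system indexed by $Q$ read $y_Q=F_\ell\mathbf 1+\mathsf K_Qa_Q$. Thus $a(Q)=g_Q^\top y_Q-\chi_QF_\ell$. Inserting this in $F_\ell=F_{\ell-1}+v_\ell a(Q)$ and using (A.2), we obtain
$$
F_\ell=\epsilon_\ell F_{\ell-1}+(1-\epsilon_\ell)\frac{g_Q^\top y_Q}{\chi_Q},\qquad
\epsilon_\ell=\frac1{1+v_\ell\chi_Q}\le\frac{\rho_{\ell+1}^2+\lambda}{\rho_\ell^2+\lambda}.\tag{A.3}
$$
If $Q_\ell(z)$ is unoccupied, then $F_\ell=F_{\ell-1}$, and we set $\epsilon_\ell=1$.

The vector $g_Q/\chi_Q$ is a probability vector supported in $Q$. With $\Theta_\ell=\prod_{j\ge\ell}\epsilon_j$, it follows that
$$w_i\ge0,\qquad1-\sum_iw_i=\Theta_0,\qquad\sum_{z_i\notin Q_\ell(z)}w_i\le\Theta_\ell .$$

*Step 4: localization.* We show that $\Theta_\ell\le37\sigma^2/\rho_\ell^2$. This is trivial if $\rho_\ell\le6\sigma$. Otherwise let $L\ge\ell$ be the last level with $\rho_L>6\sigma$. By (A.1), all cells of level at most $L$ are occupied. The bounds in (A.3) telescope to
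$$\Theta_\ell\le(\rho_{L+1}^2+\lambda)/\rho_\ell^2\le37\sigma^2/\rho_\ell^2.$$

Finally, if $\ell\ge1$ is the first level with $z_i\notin Q_\ell(z)$, then $d(z,z_i)\le\frac{32}3\rho_\ell$. Summing two geometric series gives
$$\sum_iw_i\,d(z,z_i)\le\frac{32}3\sum_{\ell\ge1}\min\Big\{\rho_\ell,\frac{37\sigma^2}{\rho_\ell}\Big\}\le\frac{32}3\cdot\frac83\sqrt{37}\,\sigma<174\,\sigma.\qquad\square$$

**Proof of Theorem 3.2.**

*Part 1.* Put $z=P_Xx$ and $z_i=P_Xx_i$. By (2.2), these points lie in $K$, and the $z_i$ have fill distance at most $h+R\delta_X$. Let $w$ be the weights of Lemma 3.1 and let $\bar y=\sum_iw_iG(x_i)$. Then $\overline G(x)=P_Y\bar y$ and $\|\bar y\|_{\mathcal H_Y}\le M_R$. Hence
$$\|\bar y-\overline G(x)\|_Y\le M_R\delta_Y .$$

Since $K$ is convex, we can divide the segment from $x$ to $x_i$ into pieces of length at most $\sigma$. This gives
$$\|G(x)-G(x_i)\|_Y\le(1+\|x-x_i\|_X/\sigma)\,\omega(\sigma).$$
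Moreover, $\|x-x_i\|_X\le\|z-z_i\|_X+2\sigma$. Therefore
$$\|G(x)-\bar y\|_Y\le(3+174)\,\omega(\sigma)+\Big(1-\sum_iw_i\Big)\|G(x)\|_Y ,$$
and Lemma 3.1 bounds the last factor.

*Part 2.* The embedding $\mathcal H_Y\hookrightarrow Y$ is compact, so there is $y_0$ with $\|y_0\|_Y=1$ and $\|y_0\|_{\mathcal H_Y}=1/\iota$. The function $\tilde\omega=\min\{\omega,\iota M_R\}$ is nondecreasing, subadditive, and continuous on $(0,\infty)$. Hence the following maps satisfy O.1.

- The two maps $\pm\tilde\omega(\min_i\|x-x_i\|_X)\,y_0$ produce the same data. The worst-case error is therefore at least $\tilde\omega(h)$.
- For the map $\tilde\omega(\|x\|_X)\,y_0$, the prediction is constant on $K\cap\ker E_X$. The error is therefore at least $\tilde\omega(R\delta_X)/2$.
- The constant maps $\pm v$, with $E_Yv=0$ and $\|v\|_{\mathcal H_Y}\le M_R$, produce the same data. The error is therefore at least $M_R\delta_Y$. $\square$

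### A.2 Proofs of the Sensor and Entropy Estimates

We first reduce both estimates to finite-dimensional problems, using only point values inside $\Omega$.

**Lemma A.1 (Multiscale sampling).** *Let $\mathfrak p$ be admissible. There are integers $M_\ell=M_02^{\ell n}$ and linear maps $L_\ell:W^{s,p}(\Omega)\to\mathbb R^{M_\ell}$, $\ell\ge0$, such that*
$$|L_\ell u|_p\le\|u\|_{W^{s,p}},\qquad\|u\|_{W^{t,q}}\le C\sum_{\ell\ge0}M_\ell^{-r}|L_\ell u|_q.\tag{A.4}$$
*Each coordinate of $L_\ell$ is a linear combination of at most $C_0$ point evaluations in $\Omega$, where $C_0$ depends only on $\mathfrak p$.*

*Proof.* Take $0\le\psi\in C_c^\infty(\mathbb R^n)$ whose integer translates sum to one. Put $\psi_{\ell,z}=\psi(2^\ell\cdot-z)$, and keep only the $O(2^{\ell n})$ indices $z\in\mathbb Z^n$ for which the support meets $\Omega$.

By the cone condition, $\Omega$ contains a ball of radius $c2^{-\ell}$ within distance $C2^{-\ell}$ of $2^{-\ell}z$. Place in it a translated and scaled copy $\Xi_{\ell,z}$ of a fixed unisolvent set for polynomials of degree at most $\lceil s\rceil-1$. Let $\Pi_{\ell,z}$ be Lagrange interpolation on $\Xi_{\ell,z}$. By scaling, such polynomials satisfy
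$$|\partial^\mu f|\le C2^{\ell|\mu|}\max_{\Xi_{\ell,z}}|f|\tag{A.5}$$
within any fixed multiple of $2^{-\ell}$ from $2^{-\ell}z$.

Let $\Lambda_0u$ list the values of $u$ on all sets $\Xi_{0,z}$. For $\ell\ge1$, let $\Lambda_\ell u$ list the numbers
$$u(y)-(\Pi_{\ell-1,z'}u)(y),\qquad y\in\Xi_{\ell,z},$$
over all pairs $(z,z')$ for which the supports of $\psi_{\ell,z}$ and $\psi_{\ell-1,z'}$ meet. Choose $M_0$ large, and pad each list with zeros to length $M_\ell$.

For $\ell\ge1$, each of these functionals annihilates the polynomials above. It has boundedly many nodes, bounded coefficients by (A.5), and support in a ball $B_{\ell,z}$ of radius $C2^{-\ell}$ about $2^{-\ell}z$. By F.1, its value is bounded by $C2^{-\ell(s-n/p)}|\tilde u|_{W^{s,p}(B_{\ell,z})}$, where $\tilde u$ is the extension of $u$. These balls have bounded overlap, so
$$|\Lambda_\ell u|_p\le C_12^{-\ell s}\|u\|_{W^{s,p}} .$$
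For $\ell=0$ this follows from the embedding in $C(\overline\Omega)$. Setting $L_\ell=C_1^{-1}2^{\ell s}\Lambda_\ell$ gives the first inequality.

Next let $I_\ell u=\sum_z\psi_{\ell,z}\Pi_{\ell,z}u$ and $I_{-1}=0$. These operators are local, are uniformly bounded in the supremum norm, and reproduce constants on $\Omega$. Hence $I_\ell u\to u$ uniformly. For $\ell\ge1$ we have, on $\Omega$,
$$I_\ell u-I_{\ell-1}u=\sum_{z,z'}\psi_{\ell,z}\psi_{\ell-1,z'}\,(\Pi_{\ell,z}u-\Pi_{\ell-1,z'}u).$$
The values of each polynomial in parentheses on $\Xi_{\ell,z}$ are entries of $\Lambda_\ell u$. The Leibniz rule, (A.5) and bounded overlap give
$$\|I_\ell u-I_{\ell-1}u\|_{W^{t,q}}\le C2^{\ell t}|\Lambda_\ell u|_q\le CM_\ell^{-r}|L_\ell u|_q ,$$
and the same holds for $\ell=0$. By (2.1) and admissibility, the right-hand sides are summable. Thus $I_\ell u\to u$ in $W^{t,q}$, and the second inequality follows. $\square$

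The next lemma chooses which coordinates to observe. Part 1 is a one-sided barrier argument in the spirit of [16, 14], and part 2 is a change of density as in [17].

**Lemma A.2 (Coordinate selection).** *Let $a_1,\dots,a_M$ lie in a Hilbert space and let $k\in\mathbb N_0$. In each case below, there is a set $I$ of at most $k$ indices such that the bound holds for all $u$ orthogonal to $\{a_i:i\in I\}$.*

1. *With $T=\sum_i\|a_i\|^2$,*
$$\sum_i\langle a_i,u\rangle^2\le\frac{2T}{k+2}\|u\|^2.$$

2. *If $1\le p<2$ and $\sum_i|\langle a_i,v\rangle|^p\le\|v\|^p$ for all $v$, then*
$$\sum_i\langle a_i,u\rangle^2\le\frac\pi2(k+1)^{1-2/p}\|u\|^2.$$

*Proof.* Discard zero vectors and work in the span $V_0$ of the remaining ones, which we may assume is nonzero.

*Part 1.* For a subspace $V$, let $\tilde a_i$ be the projection of $a_i$ onto $V$, and let $A_V=\sum_i\tilde a_i\tilde a_i^\top$ act on $V$. Call $(V,\theta)$ good if $\mathrm{Id}-\theta A_V$ is positive definite and
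$$\Phi(V,\theta):=\operatorname{Tr}\big(A_V(\mathrm{Id}-\theta A_V)^{-1}\big)\le T .$$
The pair $(V_0,0)$ is good. Put $\delta=1/(2T)$. We show that if $(V,\theta)$ is good, then so is $(V\cap a_i^\perp,\theta+\delta)$ for some $i$. This is clear if $A_V=0$.

Otherwise, let $\mu_j$ be the eigenvalues of $A_V$ and put $y_j=\mu_j/(1-\theta\mu_j)\le T$. Then
$$1-(\theta+\delta)\mu_j=(1-\theta\mu_j)(1-\delta y_j)>0 .$$
So $B=(\mathrm{Id}-(\theta+\delta)A_V)^{-1}$ is positive definite. The eigenvalues $y_j'=y_j/(1-\delta y_j)$ of $A_VB$ satisfy
$$y_j'\le2y_j,\qquad y_j'-y_j=\delta y_jy_j'\le\delta(y_j')^2 .$$
We have
$$\sum_i\tilde a_i^\top B\tilde a_i=\sum_jy_j'\le\frac1\delta,\qquad\sum_i\tilde a_i^\top BA_VB\tilde a_i=\sum_j(y_j')^2 .$$
Hence some $a=\tilde a_i\ne0$ satisfies
$$\frac{a^\top BA_VBa}{a^\top Ba}\ge\delta\sum_j(y_j')^2 .$$

Let $V'=V\cap a_i^\perp$. The compression of $B^{-1}$ to $V'$ is $\mathrm{Id}-(\theta+\delta)A_{V'}$, which is therefore positive definite. Its inverse, extended by zero, is $B-Baa^\top B/(a^\top Ba)$. Consequently
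$$\Phi(V',\theta+\delta)\le\sum_jy_j'-\delta\sum_j(y_j')^2\le\sum_jy_j\le T .$$
After $k$ steps we reach a good pair with $\theta=k/(2T)$. Every eigenvalue then satisfies $\mu/(1-\theta\mu)\le T$, that is, $\mu\le2T/(k+2)$.

*Part 2.* Maximize $\sum_i(a_i^\top\Sigma a_i)^{p/2}$ over positive semidefinite $\Sigma$ of trace one. Let $F$ be the maximum, and put $v_i=a_i^\top\Sigma a_i$ at a maximizer. For $g\sim N(0,\Sigma)$,
$$\gamma_p^pF=\mathbb E\sum_i|\langle a_i,g\rangle|^p\le\mathbb E\|g\|^p\le1 .$$
Thus $F^{2/p}\le\gamma_1^{-2}=\pi/2$.

Every $v_i$ is positive. Otherwise, moving $\Sigma$ a fraction $\epsilon$ toward the normalized identity would gain order $\epsilon^{p/2}$ and lose only $O(\epsilon)$. For a unit vector $u$, differentiation along $(1-\epsilon)\Sigma+\epsilon uu^\top$ now gives
$$\sum_iv_i^{p/2-1}\langle a_i,u\rangle^2\le F .$$
Let $I$ index the $k$ largest $v_i$, or all of them if there are fewer. For $i\notin I$ we have $v_i^{p/2}\le F/(k+1)$. Hence
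$$\sum_{i\notin I}\langle a_i,u\rangle^2\le\Big(\frac F{k+1}\Big)^{2/p-1}F\le\frac\pi2(k+1)^{1-2/p}.\qquad\square$$

Budgets are distributed over the levels by the usual discretization argument for widths. Write $\varphi(x)=\min\{x,1/x\}$.

**Lemma A.3 (Allocation).** *Suppose that, for some $\gamma,\mu,\eta>0$ and all $\ell\ge0$, $b>0$,*
$$e_\ell(b)\le Cb^{-\gamma}\varphi(M_\ell/b^\mu)^\eta .$$
*Then for every $b>0$ there are $b_\ell>0$ with $\sum_\ell b_\ell\le b$ and $\sum_\ell e_\ell(b_\ell)\le C'b^{-\gamma}$.*

*Proof.* Put $\varphi_\ell=\varphi(M_\ell/b^\mu)$ and $\zeta=\eta/(2\gamma+2\mu\eta)$. Since $M_\ell$ grows geometrically, every positive power of $\varphi_\ell$ is summable, uniformly in $b$. Take $b_\ell=cb\varphi_\ell^\zeta$ with $c\le1$ small enough that $\sum b_\ell\le b$. As $\varphi(x/y)\le\varphi(x)/y$ for $0<y\le1$, we get
$$e_\ell(b_\ell)\le Cb^{-\gamma}\varphi_\ell^{\eta-\zeta(\gamma+\mu\eta)}=Cb^{-\gamma}\varphi_\ell^{\eta/2}.\qquad\square$$

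**Proof of Proposition 3.3.** Fix a level and write $L=L_\ell$, $M=M_\ell$. For $b>0$, let
$$\Delta(b)=\min_{|I|\le b}\ \sup\{|Lu|_q:\ \|u\|_H\le1,\ (Lu)_i=0\text{ for }i\in I\}.$$
Clearly $\Delta(b)=0$ for $b\ge M$.

Apply Lemma A.2 with $k=\lfloor b\rfloor$. If $p<2$, use part 2 for the coordinates of $M^{-1/p}L$. If $p>2$, each coordinate of $L$ has norm at most $M^{1/p}$, so part 1 applies to $M^{-1/2}L$ with $T\le M^{2/p}$. For $u$ in the unit ball that vanishes on the selected coordinates, we obtain
$$|Lu|_2\le C(M/b)^{1/p-1/2}\quad(p<2),\qquad|Lu|_2\le CM^{1/p}b^{-1/2}\quad(p>2).\tag{A.6}$$

Combine (A.6) with $|Lu|_p\le1$. Use Hölder's inequality when $q$ lies between $p$ and $2$, and (2.1) otherwise. The result is $\Delta(b)\le CM^ab^{-g}$, with the following exponents.

| Range | $a$ | $g$ |
|---|---|---|
| $q\le p\le2$ or $2\le p\le q$ | $(1/p-1/q)_+$ | $0$ |
| $p<\min\{2,q\}$ | $1/p-1/q$ | $1/p-1/\min\{q,2\}$ |
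| $p>\max\{2,q\}$ | $\theta/p$ | $\theta/2$ |

In the last row, $\theta=(1/\bar q-1/p)/(1/2-1/p)\in(0,1]$, and we also have $\Delta(b)\le1$. In every row, $g-a=1/\bar q-1/\bar p$.

In the first two rows, $r>a$ and $\alpha=r-a+g$. In the last row, $r-a+g\le rp/2$ exactly when $r\ge a$, and the case $r=a$ is critical. Put $e_\ell(b)=M^{-r}\Delta(b)$.

- If $r>a$, then $e_\ell(b)\le Cb^{-\alpha}(b/M)^{r-a}$ for $b<M$, and $e_\ell(b)=0$ otherwise.
- If $r<a$, we are in the last row with $p<\infty$ and $\alpha=rp/2$. With $x=M/b^{p/2}$, we have $e_\ell(b)\le Cb^{-\alpha}\min\{x^{-r},x^{a-r}\}$.

In both cases Lemma A.3 applies with $\gamma=\alpha$. Use it with total budget $m/C_0$, and let $A$ consist of all nodes of the selected coordinates. Then $|A|\le m$. If $u|_A=0$, all selected coordinates vanish, and (A.4) gives
$$\|u\|_{W^{t,q}}\le C\sum_\ell e_\ell(b_\ell)\,\|u\|_H\le Cm^{-\alpha}\|u\|_H.\qquad\square$$

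**Proof of Proposition 3.4.** For $p\le2$ we have $\kappa=r$, and the claim follows from F.2. Let $p>2$ and fix a level, with $L=L_\ell$ and $M=M_\ell$. Write $\Delta_\nu(b)\le D$ if the unit ball of $H$ has a partition into at most $e^b$ sets whose images under $L$ have $|\cdot|_\nu$-diameter at most $D$.

The coordinates of $L$ are represented by vectors of norm at most $M^{1/p}$. A standard Gaussian vector $g$ in their span therefore satisfies $\mathbb E|Lg|_\nu\le\gamma_\nu M^{1/p}$. By F.3,
$$\Delta_\nu(b)\le C_\nu M^{1/p}b^{-1/2},\qquad1\le\nu<\infty.\tag{A.7}$$

*Case $r<1/p$.* Here $p,q<\infty$ and $\kappa=rp/2$. Put $x=M/b^{p/2}$. Taking $\nu=q$ in (A.7) gives
$$M^{-r}\Delta_q(b)\le Cb^{-\kappa}x^{1/p-r}.$$
By admissibility, there is $\vartheta\in(0,rp)$ with $(1-\vartheta)/p<1/q$. Choose $\nu<\infty$ with $\vartheta/\nu+(1-\vartheta)/p\le1/q$. Then $|\xi|_q\le|\xi|_\nu^\vartheta|\xi|_p^{1-\vartheta}$. The image of the unit ball has $|\cdot|_p$-diameter at most $2$, so
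$$M^{-r}\Delta_q(b)\le Cb^{-\kappa}x^{\vartheta/p-r}.$$
The two powers of $x$ have opposite signs. Thus the hypothesis of Lemma A.3 holds with $\gamma=\kappa$ and $\mu=p/2$.

*Case $r>1/p$.* Here $\kappa=r+1/2-1/p>1/2$. We claim that, for every $a>1/2$ and all $b>0$,
$$\Delta_\infty(b)\le C_aM^{1/p-1/2}(M/b)^a.\tag{A.8}$$

First let $b\le M$. Round the coordinates of a vector with $|\xi|_\nu\le1$ toward zero to multiples of $\delta>0$. This gives $\delta w$ with $w\in\mathbb Z^M$ and $\|w\|_1\le\|w\|_\nu^\nu\le M\delta^{-\nu}$. With $\eta=\delta^{\nu/2}$, the number of such $w$ is at most
$$e^{\eta M\delta^{-\nu}}\Big(\sum_{j\in\mathbb Z}e^{-\eta|j|}\Big)^M\le\exp\big(\eta M\delta^{-\nu}+2M/\eta\big)=\exp\big(3M\delta^{-\nu/2}\big).$$
Take $\delta=(6M/b)^{2/\nu}$. Then any set of $|\cdot|_\nu$-diameter $D$ splits into at most $e^{b/2}$ sets of $|\cdot|_\infty$-diameter at most $2\delta D$. Apply this to the partition (A.7) with budget $b/2$, choosing $\nu$ with $2/\nu\le a-1/2$. This proves (A.8) for $b\le M$.

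For $b>M$, start from the partition with budget $M$. Each image lies in a cube of side $CM^{1/p-1/2}$. Divide each side into $\lfloor e^{b/M-1}\rfloor$ equal parts. There are then at most $e^b$ pieces, of diameter at most $CM^{1/p-1/2}e^{-b/M}$. This proves (A.8) for $b>M$.

Now (A.8) gives $M^{-r}\Delta_q(b)\le C_ab^{-\kappa}(M/b)^{a-\kappa}$. Taking $a$ on either side of $\kappa$ verifies the hypothesis of Lemma A.3 with $\gamma=\kappa$ and $\mu=1$.

In both cases, take the common refinement of the partitions with the budgets $b_\ell$ from Lemma A.3. Only finitely many of them are nontrivial, and the refinement has at most $e^b$ pieces. By (A.4), each piece has $W^{t,q}$-diameter at most $Cb^{-\kappa}$. $\square$

### A.3 Construction of the Extremal Spaces

**Proof of Proposition 3.5.**

*Step 1: reduction to $\mathbb R^M$.* Divide a fixed closed cube in $\Omega$ into $\lceil M^{1/n}\rceil^n$ equal cubes. In $M$ of them place scaled copies $\phi_i$ of a fixed nonzero smooth function supported in the open unit cube. Put $u_\xi=\sum_i\xi_i\phi_i$. Scaling, together with interpolation between integer orders when $s$ is fractional, gives
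$$\|u_\xi\|_{W^{s,p}}\le C_2M^{s/n}|\xi|_p,\qquad\|u_\xi\|_{W^{t,q}}\ge cM^{t/n}|\xi|_q .$$
Let $V\subset\mathbb R^M$ be a subspace with a Hilbert norm $\|\cdot\|_V\ge|\cdot|_p$. Then $\|u_\xi\|_H=C_2M^{s/n}\|\xi\|_V$ defines a space of type $\mathfrak p$, in which
$$\frac{\|u_\xi\|_{W^{t,q}}}{\|u_\xi\|_H}\ge cM^{-r}\frac{|\xi|_q}{\|\xi\|_V}.\tag{A.9}$$

*Step 2: Euclidean sections.* We recall the standard construction. Let $2\le\nu<\infty$ and $M=\lceil(4k)^{\nu/2}\rceil$. By F.4,
$$\mathbb E\min_{\|y\|_2=1}|Ty|_1\ge\gamma_1-\tfrac12>\tfrac14,\qquad\mathbb E\max_{\|y\|_2=1}|Ty|_\nu\le\gamma_\nu+\tfrac12 .$$
Some realization therefore has $\max|Ty|_\nu<(4\gamma_\nu+2)\min|Ty|_1$. Its range $V_{k,\nu}$ has dimension $k$, and $|\xi|_\nu\le C_\nu|\xi|_1$ on it.

*Step 3: the first entries of $\alpha$ and $\kappa$.* Use the norm $\|\xi\|_V=M^{1/2-1/\bar p}|\xi|_2$, which dominates $|\xi|_p$. On $V=V_{k,2}$, the ratio (A.9) is at least $ck^{-(r+1/2-1/\bar p)}$. This is property 2 with the first entry of $\kappa$.

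For property 1, take $V=\mathbb R^M$ with $M=2m$ and the same form of norm. Let $P$ be the orthogonal projection onto a subspace of dimension at least $M/2$.

- If $q\ge2$, choose $i$ with $P_{ii}\ge1/2$ and set $\xi=Pe_i$. Then $\xi_i=\|\xi\|_2^2\ge\|\xi\|_2/\sqrt2$.
- If $q<2$, averaging gives a sign vector $\epsilon$ with $\|P\epsilon\|_2^2\ge M/2$. For $\xi=P\epsilon$ we have $\|\xi\|_1\ge\langle\epsilon,\xi\rangle=\|\xi\|_2^2$, so $|\xi|_1\ge|\xi|_2/\sqrt2$.

In both cases $|\xi|_q\ge2^{-1/2}M^{1/2-1/\bar q}|\xi|_2$. The ratio (A.9) is then at least $cm^{-(r+1/\bar q-1/\bar p)}$.

*Step 4: the second entries.* These are needed only for $2<p<\infty$. Take $V=V_{k,p}$ with $\|\xi\|_V=C_p|\xi|_2$. The ratio (A.9) is at least $cM^{-r}\ge ck^{-rp/2}$ on all of $V$. This gives property 2. With $k=m+1$, it also gives property 1.

*Step 5: one space with all three properties.* Let $H^1$ and $H^2$ have properties 1 and 2, respectively. Let $H^3$ be the constants with the $W^{s,p}$ norm. Equip $H=H^1+H^2+H^3$ with the Hilbert norm
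$$\|u\|_H^2=3\min\Big\{\sum_{i=1}^3\|u_i\|_{H^i}^2:\ u=u_1+u_2+u_3\Big\}.$$
By the Cauchy–Schwarz inequality, $H$ is of type $\mathfrak p$. Since $\|u\|_H\le\sqrt3\|u\|_{H^i}$ on $H^i$, it inherits all three properties. $\square$

### A.4 Proof of the Main Theorem

**Proof of Theorem 3.6.** Write $J=J_X$ and $\kappa_j=\kappa_{X,j}$.

*Part 1.* Choose the sensors in each component by Proposition 3.3. Squaring and summing over components gives
$$\delta_X\le C\varepsilon_X,\qquad\delta_Y\le C\varepsilon_Y,\tag{A.10}$$
and these bounds persist when sensors are added. Since $P_Xx\in K$, assumption O.1 and (2.2) give
$$\|G(x)-P_YG(P_Xx)\|_Y\le\omega(R\delta_X)+M_R\delta_Y .$$
This is the stated bound. The remaining part of $G(x)-\overline G(x)$ is $D_Y(G_{\rm enc}-\widehat G_\lambda)(E_Xx)$. In [1] it is bounded by the last two terms of (1.1), by an argument that does not use the positions of the sensors.

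*Part 2.* We first cover $K$. For $x\in K$, put $k_j=\lceil\sqrt J\,\|x_j\|_{\mathcal H_{X,j}}/R\rceil$ and $R_j=k_jR/\sqrt J$. Then
$$\|x_j\|_{\mathcal H_{X,j}}\le R_j,\qquad\sum_jR_j^2\le4R^2,\qquad\sum_jk_j\le2J .$$
Hence at most $\binom{3J}{J}\le8^J$ vectors $(R_j)$ occur.

Let $0<\epsilon\le1$. For each such vector, partition the ball of radius $R_j$ in $\mathcal H_{X,j}$ by Proposition 3.4, with $b_j=\epsilon^{-1/\kappa_j}\ge1$. Products of the pieces have $X$-diameter at most $CR\epsilon$. They cover $K$, and their number is at most
$$8^J\exp\Big(\sum_jb_j\Big)\le\exp\Big(4\sum_j\epsilon^{-1/\kappa_j}\Big).$$
Take $\epsilon=4^{\max_j\kappa_j}\varepsilon_N$. If $\epsilon\le1$, this number is at most $N$. If $\epsilon>1$, then $K$ itself has diameter at most $CR\varepsilon_N$.

Pick a point of $K$ in each covering set that meets $K$, apply $P_X$, and delete repetitions. The resulting training inputs lie in $K$ and have distinct encodings, so the kernel matrix is invertible. Their fill distance satisfies $h\le CR\varepsilon_N+R\delta_X$.

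Now apply Theorem 3.2(1) and (A.10). By concavity, $\omega$ is subadditive, $\omega(a\sigma)\le\max\{1,a\}\,\omega(\sigma)$, and $\min\{1,\sigma^2\}\le\omega(\sigma)/\omega(1)$. Also $\|G(x)\|_Y\le CM_R$. The bound follows.

*Part 3.* Choose each component space by Proposition 3.5, with $m$ equal to its sensor budget. Take $k=1$ for the outputs and $k_j=\lceil\varepsilon_N^{-1/\kappa_j}\rceil$ for the $j$-th input. By properties 1 and 3, every general method within the budgets has
$$\delta_X\ge c\varepsilon_X,\qquad\delta_Y\ge c\varepsilon_Y,\qquad\iota\ge c .$$

By property 2, $\mathcal H_X$ has a subspace $V$ of dimension $d=\sum_jk_j\ge\log N$ on which
$$\|x\|_X\ge c\varepsilon_N\|x\|_{\mathcal H_X}.$$
A comparison of volumes shows that a maximal $R/3$-separated subset of $K\cap V$, in the Hilbert norm, has at least $3^d>N$ points. Two of them share a nearest training input in $X$. Hence $h\ge cR\varepsilon_N$.

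Insert these bounds in Theorem 3.2(2). For $0<\varepsilon\le1$, concavity gives $\min\{\omega(cR\varepsilon),cM_R\}\ge c'\omega(\varepsilon)$. The worst-case error is therefore at least a constant times
$$\max\{\omega(\varepsilon_X),\ \varepsilon_Y,\ \omega(\varepsilon_N)\},$$
which proves part 3. $\square$
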